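\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\mo}[1]{\llbracket#1\rrbracket}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\vD}{\vec{\mathsf{D}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Bz}[1]{\mathcal{M}_{\mathsf{Gr(#1)}}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}

\title{The Least Fully Abstract Extension of Definitional\\ Higher-Order Logic Programs with Function Symbols\\ under Wadge's Monotonic Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wadge's monotonic semantics and Bezem's ground semantics are known to give the same truth values to the ground atoms of a definitional higher-order logic program. We ask what must be added to the language before they also agree on which \emph{predicates} are equal. For finite programs over the infinite Herbrand universe of a finite signature, the answer is the universal quantifier on individuals together with the $\Delta^1_2$ relations. With these as built-in predicates, two terms of any predicate type have the same meaning under Wadge's semantics exactly when they are extensionally equal under Bezem's semantics in every extension of the program. Conversely, every set of monotonic built-ins, of whatever types, that makes Wadge's semantics fully abstract defines all of them, and no such set is finite. For programs without built-ins we determine the types at which the two notions of equality agree. At every other type, however high its order, equality under Wadge's semantics is $\Pi^1_2$-complete.
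\end{abstract}

\section{Introduction}
The purpose of an extensional semantics for higher-order logic programming is to let equal predicates replace one another. Two such semantics exist, and each has its own notion of equality. In the one that originates with Wadge~\cite{Wa91}, predicates are equal if they agree on all monotonic arguments. In that of Bezem~\cite{Be99}, they are equal if they agree on all arguments that can be written as ground terms. Charalambidis, Rondogiannis and Symeonidou~\cite{CRS15} proved that for definitional programs the two semantics make the same ground atoms true. Their theorem leaves the two equalities uncompared.

In this paper we compare them. We consider finite programs over a fixed finite signature whose Herbrand universe is infinite, and by Wadge's semantics we always mean the monotonic semantics of~\cite{CRS15}, not a continuous variant such as that of~\cite{CHRW13}. The language may be enriched with \emph{built-ins}, which are predicate constants with a prescribed monotonic meaning. A set of built-ins is \emph{fully abstract} if any two predicates of the enriched language with different meanings can be told apart by a program of that language. We prove the following.
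\begin{itemize}
\item Let $\K_0$ consist of the universal quantifier on individuals and the (lightface) $\Delta^1_2$ relations on individuals. For programs over $\K_0$, Wadge's ordering of predicates coincides at all types with Bezem's ordering taken in all extensions of the program (Theorem~\ref{th:agree}).
\item Up to definability, $\K_0$ is the least fully abstract set, even if built-ins of arbitrary types are allowed (Theorem~\ref{th:least}). No finite set is fully abstract (Theorem~\ref{th:finite}).
\item Without built-ins, a syntactic condition on the type decides whether the two orderings coincide. When they do they are $\Pi^0_2$. When they do not, Wadge's ordering and equality are $\Pi^1_2$-complete (Theorem~\ref{th:dich}).
\end{itemize}
By its definition, equality at a type of high order quantifies over a domain far larger than the continuum, so one might expect its complexity to grow with the order. It does not, because every failure of equality has a countable certificate (Theorem~\ref{th:cert}). The \emph{semantic extensions} of~\cite{CRS15} are what turns such a certificate back into an argument in the full domain.

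The pattern for our question is Plotkin's theorem~\cite{Pl77} that one parallel operation makes the continuous model of PCF fully abstract; see also Milner~\cite{Mi77}. For higher-order logic programs the closest result is due to Charalambidis, Chatziagapis, Kostopoulos and Rondogiannis~\cite{CCKR26}, who prove definability and strong equivalence theorems for a language with negation. Their types are built from the truth values alone, so their domains are finite. Ours are in general uncountable, and most of their elements are undefinable. The comparisons of semantics for higher-order Horn clauses in~\cite{COR18,OW19} concern satisfiability rather than equality of predicates. Universal quantification on individuals corresponds to countable nondeterminism, whose link with $\Pi^1_1$ sets is classical~\cite{AP86}. For a sequential language with this feature, Laird~\cite{La21} shows that a model of monotone stable functions is not fully abstract. Tsukada~\cite{Ts20} locates the truth of sentences of higher-order fixed-point arithmetic, and the satisfiability of extended Horn clauses, within the second level of the analytical hierarchy. Our upper bound has to deal in addition with an outer quantifier on monotonic functionals of arbitrary order.

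Section~\ref{sec:over} explains the problem by examples and Section~\ref{sec:lang} fixes the definitions. Section~\ref{sec:suff} shows that $\K_0$ suffices, and Section~\ref{sec:nec} that it is necessary. Section~\ref{sec:pure} treats programs without built-ins, and Section~\ref{sec:disc} closes with some consequences and questions.

\section{Intuitive Overview of the two Equalities}\label{sec:over}
In this section we use a Prolog-like notation, with individuals {\tt 0}, {\tt s(0)}, and so on. Within a single program the two equalities may differ merely because there are too few terms.

\begin{example}
Consider the program:
\[
\begin{array}{l}
\mbox{\tt top(X).}\\
\mbox{\tt p(Q):-Q(0).}\\
\mbox{\tt q(Q):-Q(s(0)).}
\end{array}
\]
The only term to which {\tt p} and {\tt q} apply is {\tt top}, so Bezem's semantics identifies them. Wadge's semantics does not. The disagreement disappears once we add the fact {\tt zero(0)}. \qed
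\end{example}

We should therefore compare predicates in all extensions of the program. A disagreement remains even then.

\begin{example}\label{ex:all}
Let {\tt other(X)(Y)} hold when {\tt X} and {\tt Y} are different, and consider:
\[
\begin{array}{l}
\mbox{\tt q(F):-F(other(X)).}\\
\mbox{\tt p(F):-q(F).}\\
\mbox{\tt p(F):-F(top).}
\end{array}
\]
Exactly one monotonic {\tt F} satisfies {\tt p} but not {\tt q}. It is true of the set of all individuals and of no proper subset, so it is the universal quantifier. No program defines this quantifier, because programs define only recursively enumerable sets. Hence no extension tells {\tt p} from {\tt q}. \qed
\end{example}

It is tempting to conclude that the quantifier is all that is missing. However, a single argument {\tt F} can act as a quantifier on one part of the universe and store an infinite sequence of bits on another. A program can use the quantifier to verify a $\Pi^1_1$ property of the sequence. To distinguish it from a program that skips the verification, one has to supply a sequence with that property. This is how the $\Delta^1_2$ sets enter.

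The harder point is that arguments of higher order require nothing more. Given an argument on which two predicates differ, we collect the countably many objects needed to account for the difference, name them by constants, and record which ground atoms are true. The record is an interpretation in Bezem's style and can be stored as a set of numbers. A nonrecursive program with the quantifier then rebuilds from it a new argument on which the predicates differ.

\section{Definitional Programs with Built-in Predicates}\label{sec:lang}
We follow~\cite{CRS15}, except that we allow built-ins and that all programs share one Herbrand universe.

\subsection{Syntax}
Fix a finite signature with at least one individual constant and one function symbol, and let $U$ be its set of ground terms. We identify $U$ with $\N$ by a computable bijection, and code finite objects by numbers. The predicate types $\pi$ and the argument types $\rho$ are given by
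\[
\pi := o \mid (\rho\to\pi), \qquad \rho := \iota\mid\pi .
\]
We call $\rho_1,\dots,\rho_n$ the \emph{arguments} of the type $\rho_1\to\cdots\to\rho_n\to o$, and we put $\tau_1=\iota\to o$, $\tau_2=\tau_1\to o$ and $\tau_3=\tau_2\to o$. Terms are formed from variables, constants and function symbols by well-typed application. An \emph{atom} is a term of type $o$ or an equation $\s E_1\approx\s E_2$ between terms of type $\iota$.

\begin{definition}
A \emph{clause} has the form $\s p\,\s V_1\cdots\s V_n\leftarrow\s B_1,\dots,\s B_m$, where the head and the $\s B_j$ are atoms, the $\s V_i$ are distinct variables, and all other variables, called \emph{local}, have type $\iota$. A \emph{program} is a finite set of predicate constants together with a finite set of clauses over them. Each predicate constant is either \emph{defined} or \emph{built-in}, and only defined ones begin a head. An \emph{extension} of a program adds new predicate constants, and clauses for the new defined constants.
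\end{definition}

A \emph{$\K$-program} is one whose built-ins belong to the set $\K$. A program without built-ins is \emph{pure}.

\subsection{Wadge's Semantics}
Let $\mo\iota=U$, ordered by equality, and $\mo o=\{\false,\true\}$ with $\false<\true$. Let $\mo{\rho\to\pi}$ be the set of all monotonic functions from $\mo\rho$ to $\mo\pi$, ordered pointwise. We write $\sqsubseteq$ for these orders and identify elements of $\mo{\iota^n\to o}$ with relations on $U$. Relations and operations are applied to tuples componentwise.

Every built-in of type $\pi$ comes with a meaning in $\mo\pi$. An \emph{interpretation} $I$ of a program $\s P$ gives meanings to its defined constants. The operator $T_{\s P}$ makes $T_{\s P}(I)(\s p)\,\vec d$ true iff the body of some clause for $\s p$ is true under $I$, with the values $\vec d$ for the variables of the head and some values for the local variables. It is monotonic, and the sequence
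\[
I_\alpha=\bigsqcup_{\beta<\alpha}T_{\s P}(I_\beta)
\]
increases to its least fixed point $M_{\s P}$. We write $\mo{\s E}$ for the value under $M_{\s P}$ of a ground term $\s E$ of $\s P$. An element is \emph{$\K$-definable} if it is $\mo{\s E}$ for a ground term of some $\K$-program.

We use the following standard facts without further mention. An extension leaves the meanings of the old constants unchanged, and its new constants get the meanings they would have if the old ones were built-in~\cite{Bek84}. So definable predicates may be treated as built-ins in further definitions. Definable elements are closed under explicit definitions using application, $\lambda$-abstraction, $\approx$, $\wedge$, $\vee$ and $\exists$ on individuals: one introduces a new constant for each subexpression, with its free variables as extra arguments. Finally, every recursively enumerable relation on $U$ is purely definable, effectively in its index~\cite{AN78}.

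\subsection{Bezem's Semantics}
Let $\s{all}:\tau_2$ be the built-in that is true of $U$ and of no other set. We call a built-in \emph{basic} if it is $\s{all}$ or has a type $\iota^n\to o$. If $\s P$ has only basic built-ins, let $\s{Gr(P)}$ consist of the ground instances of its clauses, the true facts about its built-in relations and, if it has $\s{all}$, the infinitary clauses $\s{all}\,\s E\leftarrow\bigwedge_{t\in U}\s E\,t$. Let $\Bz P$ be the least model of this propositional program, with $\approx$ read as identity.

For pure programs the next lemma is the main theorem of~\cite{CRS15}. We include a proof, along the lines of the adequacy proof in~\cite{Pl77}, to cover the built-ins.

\begin{lemma}\label{lm:adeq}
If $\s P$ has only basic built-ins, then $\mo{\s A}=\Bz P(\s A)$ for every ground atom $\s A$. This remains true if infinitely many clauses are allowed.
\end{lemma}
\begin{proof}
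The ground atoms true under $M_{\s P}$ form a model of $\s{Gr(P)}$, so $\Bz P(\s A)\le\mo{\s A}$. For the converse, let $d\lhd\s E$ mean $d=\s E$ at type $\iota$. At a predicate type let it mean that $d\,\vec e\le\Bz P(\s E\,\vD)$ whenever $\vec e\lhd\vD$. This relation is preserved by application and, at predicate types, by arbitrary joins on the left. It relates the meaning of each basic built-in to its name. Suppose that $I(\s p)\lhd\s p$ for all defined $\s p$, and that $\vec e\lhd\vD$. A clause body that is true under $I$ at $\vec e$ then has an instance at $\vD$ that is true in $\Bz P$. Hence $T_{\s P}(I)(\s p)\lhd\s p$. Transfinite induction gives $M_{\s P}(\s p)\lhd\s p$, and so $\mo{\s A}\le\Bz P(\s A)$.
\end{proof}

\begin{definition}
Let $\K$ be a set of basic built-ins, and let $\s E,\s E':\pi$ be ground terms of a $\K$-program $\s P$. We write $\s E\lesssim_\K\s E'$ if $\Bz Q(\s E\,\vD)\le\Bz Q(\s E'\,\vD)$ for every $\K$-program $\s Q$ that extends $\s P$ and all ground terms $\vD$ of $\s Q$.
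\end{definition}

This is Bezem's ordering of $\s E$ and $\s E'$, required in every extension. By Lemma~\ref{lm:adeq}, it follows from $\mo{\s E}\sqsubseteq\mo{\s E'}$. The next definition makes sense for arbitrary built-ins.

\begin{definition}
A set $\K$ of built-ins \emph{separates} $d,d'\in\mo\pi$ if $k\,d\neq k\,d'$ for some $\K$-definable $k\in\mo{\pi\to o}$. It is \emph{fully abstract} if it separates every two distinct $\K$-definable elements of the same predicate type. The set $\K_0$ consists of $\s{all}$ and all $\Delta^1_2$ relations on $U$.
\end{definition}

\subsection{Facts about the Analytical Hierarchy}
All classes are lightface, and completeness refers to many-one reductions. We write $f|m$ for the sequence of the first $m$ values of $f$. The following results can be found in~\cite[Chapters 3 and 4]{Mo09}.
\begin{itemize}
\item[(F1)] From an index of a $\Pi^1_1$ set $\mathcal S\subseteq2^\N$ one can compute a recursive relation $R$ such that $X\in\mathcal S$ iff $\forall f\in\N^\N\,\exists m\,R(X|m,f|m)$. Whether $\mathcal S$ is empty is a $\Pi^1_2$-complete problem.
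\item[(F2)] A set $Y\subseteq\N$ is $\Delta^1_2$ iff the singleton $\{Y\}\subseteq 2^\N$ is $\Sigma^1_2$. Relations recursive in such a set are $\Delta^1_2$.
\item[(F3)] Every nonempty $\Sigma^1_2$ subset of $2^\N$ has a $\Delta^1_2$ member. This is the basis theorem that follows from Novikov--Kondo--Addison uniformization.
\end{itemize}

\section{Agreement of the two Semantics at All Types}\label{sec:suff}
Throughout this section $\s P$ is a program with basic built-ins. For every predicate type $\pi$ we take new constants $\s c^\pi_0,\s c^\pi_1,\dots$, called \emph{parameters}. Let $G_\rho$ be the set of ground terms of type $\rho$ over the constants of $\s P$ and the parameters; thus $G_\iota=U$.

A \emph{valuation} is a function $v:G_o\to\mo o$, extended to ground equations by reading $\approx$ as identity. At type $\iota$ let $\preceq_v$ be equality. At a predicate type let $\s E\preceq_v\s E'$ mean that $v(\s E\,\vD)\le v(\s E'\,\vD)$ for all $\vD$. We call $v$ \emph{monotonic} if $\vD\preceq_v\vD'$ implies $v(\s E\,\vD)\le v(\s E\,\vD')$. Bezem~\cite{Be02} proved that least ground models have this property. Here it is a hypothesis, under which the semantic extensions of~\cite{CRS15} can be formed for any valuation.

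\begin{definition}
Let $v$ be a valuation and $\s E\in G_\rho$. We define when $d\in\mo\rho$ is a \emph{semantic extension} of $\s E$, written $d\rhd\s E$, and we define two elements $\s E^-,\s E^+\in\mo\rho$. At type $\iota$, $\rhd$ is equality and $\s E^-=\s E^+=\s E$. At a predicate type:
\begin{itemize}
\item $d\rhd\s E$ iff $d\,\vec e=v(\s E\,\vD)$ whenever $\vec e\rhd\vD$;
\item $\s E^-\vec x$ is true iff there is $\vD$ with $v(\s E\,\vD)=\true$ and $\vD^-\sqsubseteq\vec x$;
\item $\s E^+\vec x$ is false iff there is $\vD$ with $v(\s E\,\vD)=\false$ and $\vec x\sqsubseteq\vD^+$.
\end{itemize}
\end{definition}

Clearly $\s E^-$ and $\s E^+$ are monotonic, and $\rhd$ is preserved by application. The two elements are variants of the functions constructed in Lemma~5 and Theorem~4 of~\cite{CRS15}. We need the sharper fact that the semantic extensions of $\s E$ are exactly the elements between them.

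\begin{lemma}\label{lm:interval}
Let $v$ be monotonic, $\s E,\s E'\in G_\rho$ and $d\in\mo\rho$. Then:
\begin{enumerate}
\item $\s E^-\sqsubseteq(\s E')^+$ iff $\s E\preceq_v\s E'$;
\item $d\rhd\s E$ iff $\s E^-\sqsubseteq d\sqsubseteq\s E^+$.
\end{enumerate}
In particular $\s E^-\sqsubseteq\s E^+$, and both are semantic extensions of $\s E$.
\end{lemma}
\begin{proof}
We use induction on $\rho$. The case of $\iota$ is trivial, so let $\rho$ be a predicate type.

Suppose that $\s E^-\vec x$ is true and $(\s E')^+\vec x$ is false, as witnessed by $\vD$ and $\vD'$ respectively. Then $\vD^-\sqsubseteq\vec x\sqsubseteq(\vD')^+$, so $\vD\preceq_v\vD'$ by the induction hypothesis. Since $v$ is monotonic, $v(\s E\,\vD')$ is true. As $v(\s E'\,\vD')$ is false, $\s E\not\preceq_v\s E'$. Conversely, suppose that $v(\s E\,\vD)$ is true and $v(\s E'\,\vD)$ is false. Since $\vD^-\sqsubseteq\vD^+$, the tuple $\vD^-$ makes $\s E^-$ true and $(\s E')^+$ false. This proves the first statement.

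Let $d\rhd\s E$. If $\s E^-\vec x$ is true with witness $\vD$, then $d\,\vD^-$ is true because $\vD^-\rhd\vD$, and so $d\,\vec x$ is true. If $\s E^+\vec x$ is false with witness $\vD$, then $d\,\vD^+$ is false, and so is $d\,\vec x$. Conversely, let $\s E^-\sqsubseteq d\sqsubseteq\s E^+$ and $\vec e\rhd\vD$, so that $\vD^-\sqsubseteq\vec e\sqsubseteq\vD^+$. If $v(\s E\,\vD)$ is true then $\s E^-\vec e$ is true, and if it is false then $\s E^+\vec e$ is false. In both cases $d\,\vec e=v(\s E\,\vD)$.
\end{proof}

We now want conditions on $v$ that force the defined constants to behave as a \emph{least} fixed point, and that do not mention Wadge's domains. A \emph{stage} $\Gamma$ assigns to every defined constant $\s p:\pi$ of $\s P$ a term $\Gamma(\s p)\in G_\pi$. The identity stage is given by $\Gamma_0(\s p)=\s p$. We say that $\Gamma$ \emph{supports} $\s p\,\vD$ if, for some clause $\s p\,\vec{\s V}\leftarrow\s B_1,\dots,\s B_m$, all the $\s B_j$ become true under $v$ when we simultaneously replace $\vec{\s V}$ by $\vD$, every defined constant $\s q$ by $\Gamma(\s q)$, and the local variables by suitable individuals.

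The \emph{founded} stages form the least set closed under the following rule: $\Gamma$ is founded if, whenever $v(\Gamma(\s p)\,\vD)$ is true, some founded stage supports $\s p\,\vD$.

\begin{definition}
A \emph{certificate} for $\s P$ is a valuation $v$ such that:
\begin{itemize}
\item[(C1)] $v$ is monotonic;
\item[(C2)] $v$ is correct on the built-in relations and, if $\s P$ has $\s{all}$, then $v(\s{all}\,\s E)=\bigwedge_{t\in U}v(\s E\,t)$ for all $\s E$;
\item[(C3)] if $\Gamma_0$ supports $\s p\,\vD$, then $v(\s p\,\vD)$ is true;
\item[(C4)] $\Gamma_0$ is founded.
\end{itemize}
\end{definition}

The next two lemmas show that certificates describe exactly the possible behaviours of the terms of $\s P$ on monotonic arguments.

\begin{lemma}\label{lm:sound}
Let $v$ be a certificate and let $\s E$ be a ground term of $\s P$ of predicate type. Then $\mo{\s E}\rhd\s E$. In particular, $\mo{\s E}\,\vD^-=v(\s E\,\vD)$ for all $\vD$.
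\end{lemma}
\begin{proof}
By (C2), the meaning of each built-in is a semantic extension of its name. Since $\rhd$ is preserved by application, an induction on the terms in clause bodies gives:
\begin{quote}
$(*)$\quad If $I(\s q)\rhd\Gamma(\s q)$ for all defined $\s q$, and $\vec e\rhd\vD$, then $T_{\s P}(I)(\s p)\,\vec e$ is true iff $\Gamma$ supports $\s p\,\vD$.
\end{quote}
This uses the fact that local variables have type $\iota$, so that they range over the same set on both sides. Let $\Gamma^-$ and $\Gamma^+$ be the interpretations $\s q\mapsto\Gamma(\s q)^-$ and $\s q\mapsto\Gamma(\s q)^+$. By Lemma~\ref{lm:interval}, $(*)$ applies to both.

Suppose that $\s p^+\vec x$ is false with witness $\vD$. By (C3), $\Gamma_0$ does not support $\s p\,\vD$. By $(*)$, $T_{\s P}(\Gamma_0^+)(\s p)$ is false at $\vD^+$, and hence at $\vec x$. Thus $T_{\s P}(\Gamma_0^+)\sqsubseteq\Gamma_0^+$, which gives $M_{\s P}\sqsubseteq\Gamma_0^+$.

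Next we show that the set of stages $\Gamma$ with $\Gamma^-\sqsubseteq M_{\s P}$ is closed under the rule for founded stages. Let $\Gamma$ satisfy the premise of the rule with respect to this set, and let $\Gamma(\s p)^-\vec x$ be true with witness $\vD$. Then some $\Delta$ with $\Delta^-\sqsubseteq M_{\s P}$ supports $\s p\,\vD$. By $(*)$, $T_{\s P}(\Delta^-)(\s p)\,\vD^-$ is true. Since $T_{\s P}(\Delta^-)\sqsubseteq M_{\s P}$ and $\vD^-\sqsubseteq\vec x$, the value $M_{\s P}(\s p)\,\vec x$ is true, as required.

By (C4) we now have $\Gamma_0^-\sqsubseteq M_{\s P}\sqsubseteq\Gamma_0^+$. Lemma~\ref{lm:interval} yields $M_{\s P}(\s p)\rhd\s p$ for all defined $\s p$, and the claim follows by application.
\end{proof}

\begin{lemma}\label{lm:exist}
For all $d_1\in\mo{\rho_1},\dots,d_n\in\mo{\rho_n}$ there are a certificate $v$ and terms $\s D_i\in G_{\rho_i}$ such that $v(\s E\,\vD)=\mo{\s E}\,\vec d$ for every ground term $\s E:\rho_1\to\cdots\to\rho_n\to o$ of $\s P$.
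\end{lemma}
\begin{proof}
We form a Skolem hull. Choose countable sets $H_\rho\subseteq\mo\rho$ that contain all individuals, the $d_i$, the meanings of the constants of $\s P$ and the least element of each $\mo\pi$, and that satisfy the following conditions.
\begin{enumerate}
\item They are closed under application.
\item If $a,a'\in H_\pi$ and $a\not\sqsubseteq a'$, then some tuple $\vec b$ from $H$ makes $a$ true and $a'$ false.
\item If $\vec b$ is from $H$ and $M_{\s P}(\s p)\,\vec b$ is true, and $\beta$ is the least ordinal such that $T_{\s P}(I_\beta)(\s p)\,\vec b$ is true, then $I_\beta(\s q)$ is in $H$ for all defined $\s q$.
\end{enumerate}
Each condition asks for finitely many new elements per finite tuple of old ones, so $\omega$ rounds of additions produce such sets. Interpret the parameters of type $\pi$ by a surjection onto $H_\pi$, and the defined constants by $M_{\s P}$. Every $\s D\in G_\rho$ then has a value $|\s D|\in H_\rho$, and every element of $H_\rho$ is such a value. Put $v(\s A)=|\s A|$ and choose terms $\s D_i$ with values $d_i$. It remains to show that $v$ is a certificate.

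By condition 2, $\s D\preceq_v\s D'$ implies $|\s D|\sqsubseteq|\s D'|$, which gives (C1). Condition (C2) is immediate. Every stage $\Gamma$ has an interpretation $|\Gamma|$ as its value, and it supports an atom $\s p\,\vec{\s C}$ iff $T_{\s P}(|\Gamma|)(\s p)\,|\vec{\s C}|$ is true. Since $|\Gamma_0|=M_{\s P}$, we obtain (C3).

For (C4), we show by induction on $\alpha$ that every stage $\Gamma$ with $|\Gamma|=I_\alpha$ is founded. Let $v(\Gamma(\s p)\,\vec{\s C})$ be true, that is, let $I_\alpha(\s p)\,|\vec{\s C}|$ be true. The least $\beta$ for which $T_{\s P}(I_\beta)(\s p)\,|\vec{\s C}|$ is true is then smaller than $\alpha$. By condition 3, some stage has the value $I_\beta$. It supports $\s p\,\vec{\s C}$ and is founded by the induction hypothesis. So $\Gamma$ is founded. As $M_{\s P}$ is one of the $I_\alpha$, (C4) follows.
\end{proof}

\begin{theorem}\label{th:cert}
Let $\s E,\s E':\pi$ be ground terms of a program $\s P$ with basic built-ins. Then $\mo{\s E}\sqsubseteq\mo{\s E'}$ iff $\s E\preceq_v\s E'$ for every certificate $v$. The certificates with $\s E\not\preceq_v\s E'$ form a set that is $\Pi^1_1$ in the built-in relations of $\s P$, uniformly in $\s P$, $\s E$ and $\s E'$.
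\end{theorem}
\begin{proof}
Lemma~\ref{lm:sound} gives the implication from left to right, and Lemma~\ref{lm:exist} gives its converse. Terms and stages are finite objects, so valuations can be regarded as elements of $2^\N$. Conditions (C1)--(C3) and $\s E\not\preceq_v\s E'$ are arithmetical in $v$ and the built-in relations. Condition (C4) says that every set of stages closed under an arithmetical rule contains $\Gamma_0$, and is therefore $\Pi^1_1$.
\end{proof}

The arguments $\vD^-$ supplied by Lemma~\ref{lm:sound} may have any order, but they can be programmed from first-order data.

\begin{lemma}\label{lm:def}
For every valuation $v$ and every $\s D\in G_\rho$, the element $\s D^-$ is definable from $\s{all}$ and finitely many relations recursive in $v$.
\end{lemma}
\begin{proof}
Enumerate each $G_\rho$ effectively as $\s D_{\rho,0},\s D_{\rho,1},\dots$, with $\s D_{\iota,n}=n$. By induction on $\rho$ we define predicates such that $\s{low}_\rho\,n=\s D_{\rho,n}^-$, and $\s{above}_\rho\,n\,x$ is true iff $\s D_{\rho,n}^-\sqsubseteq x$. At type $\iota$ we read $\s{low}_\iota\,n$ as $n$ and take $\s{above}_\iota$ to be equality. For $\rho=\rho_1\to\cdots\to\rho_k\to o$, let $\s{yes}\,n\,\vec m$ be $v(\s D_{\rho,n}\,\s D_{\rho_1,m_1}\cdots\s D_{\rho_k,m_k})$ and let $\s{no}$ be the complementary relation. Put
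\begin{align*}
\s{low}_\rho\,n\,\vec x&=\exists\vec m\,\bigl(\s{yes}\,n\,\vec m\wedge\s{above}_{\rho_1}m_1\,x_1\wedge\dots\wedge\s{above}_{\rho_k}m_k\,x_k\bigr),\\
\s{above}_\rho\,n\,x&=\forall\vec m\,\bigl(\s{no}\,n\,\vec m\vee x\,(\s{low}_{\rho_1}m_1)\cdots(\s{low}_{\rho_k}m_k)\bigr),
\end{align*}
where $\forall$ is expressed by $\s{all}$. The first line is the definition of $\s D_{\rho,n}^-$. The second is correct because a monotonic $x$ is true on the upward closure of a set of tuples iff it is true on that set.
\end{proof}

We can now extend the equivalence of the two semantics from atoms to all types.

\begin{theorem}\label{th:agree}
Let $\s E,\s E':\pi$ be ground terms of a $\K_0$-program. Then $\mo{\s E}\sqsubseteq\mo{\s E'}$ iff $\s E\lesssim_{\K_0}\s E'$. Moreover, $\K_0$ is fully abstract.
\end{theorem}
\begin{proof}
We have already noted the implication from left to right. Suppose that $\mo{\s E}\not\sqsubseteq\mo{\s E'}$. By Theorem~\ref{th:cert}, the certificates with $\s E\not\preceq_v\s E'$ form a nonempty set that is $\Pi^1_1$ in finitely many $\Delta^1_2$ relations. By (F2) this set is $\Sigma^1_2$, and by (F3) it has a $\Delta^1_2$ member $v$. Choose $\vD$ with $v(\s E\,\vD)$ true and $v(\s E'\,\vD)$ false. By Lemma~\ref{lm:sound}, $\mo{\s E}\,\vD^-$ is true and $\mo{\s E'}\,\vD^-$ is false. By Lemma~\ref{lm:def}, the tuple $\vD^-$ is denoted by ground terms in an extension over $\K_0$. Lemma~\ref{lm:adeq} now gives $\s E\not\lesssim_{\K_0}\s E'$.

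In addition, the $\K_0$-definable test $\lambda x.\,x\,\vD^-$ separates the two meanings. Any two $\K_0$-definable elements can be defined in one program, so $\K_0$ is fully abstract.
\end{proof}

\section{Necessity of the Built-in Predicates}\label{sec:nec}
We first construct the programs announced after Example~\ref{ex:all}. An element $F\in\mo{\tau_2}$ stores the relation
\[
X_F=\{(n,b)\mid b\in\{0,1\}\text{ and }F\,\{3n+b\}=\true\},
\]
and the numbers $3n+2$ are reserved for its role as a quantifier.

\begin{lemma}\label{lm:code}
From an index of a $\Pi^1_1$ set $\mathcal S\subseteq2^\N$ one can compute a pure program defining elements $\s{bad}\sqsubseteq\s{win}$ of $\mo{\tau_3}$ such that:
\begin{enumerate}
\item if $\mathcal S\neq\emptyset$, then $\s{win}\neq\s{bad}$;
\item if $\s{win}\,F$ is true and $\s{bad}\,F$ is false, then $X_F$ is a partial function and all its total extensions in $2^\N$ belong to $\mathcal S$.
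\end{enumerate}
In particular, $\s{win}=\s{bad}$ iff $\mathcal S=\emptyset$.
\end{lemma}
\begin{proof}
Take $R$ as in (F1). Write $\varepsilon$ for the empty sequence and $s{\cdot}n$ for $s$ followed by $n$. We use the following recursive relations, which we may treat as built-ins:
\begin{itemize}
\item $\s{cell}\,n\,b\,y$ iff $y=3n+b$;
\item $\s{gap}\,n\,y$ iff $y=3m+2$ for some $m\neq n$;
\item $\s{snoc}\,s\,n\,s'$ iff $s'=s{\cdot}n$;
\item $\s{next}\,w\,n\,b\,w'$ iff $w$ has length $n$, $b\le1$ and $w'=w{\cdot}b$;
\item $\s{stop}\,w\,s$ iff $w$ and $s$ have the same length and $R(w,s)$.
\end{itemize}
The clauses are:
\[
\begin{array}{lcl}
\s{bad\ F}&\leftarrow&\s{F\ (cell\ N\ 0)},\ \s{F\ (cell\ N\ 1)}\\
\s{bad\ F}&\leftarrow&\s{F\ (gap\ N)}\\
\s{pre\ F\ W}&\leftarrow&\s W\approx\varepsilon\\
\s{pre\ F\ W'}&\leftarrow&\s{pre\ F\ W},\ \s{next\ W\ N\ B\ W'},\ \s{F\ (cell\ N\ B)}\\
\s{bar\ F\ S}&\leftarrow&\s{pre\ F\ W},\ \s{stop\ W\ S}\\
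\s{bar\ F\ S}&\leftarrow&\s{F\ (sons\ F\ S)}\\
\s{sons\ F\ S\ Y}&\leftarrow&\s{cell\ N\ 2\ Y},\ \s{snoc\ S\ N\ S'},\ \s{bar\ F\ S'}\\
\s{win\ F}&\leftarrow&\s{bad\ F}\\
\s{win\ F}&\leftarrow&\s{bar\ F}\ \varepsilon
\end{array}
\]
For the first statement, let $X\in\mathcal S$. Let $F$ be true of a set iff that set contains some number $3n+X(n)$ or contains all the numbers $3n+2$. Then $F$ is monotonic, $\s{bad}\,F$ is false, and $\s{pre}\,F$ contains every $X|m$. Also, $\s{bar}\,F$ contains $s$ whenever it contains all the $s{\cdot}n$. If it did not contain $\varepsilon$, we could therefore choose $f\in\N^\N$ with no $f|m$ in $\s{bar}\,F$. But $R(X|m,f|m)$ holds for some $m$, and then the first clause for $\s{bar}$ applies. Hence $\s{win}\,F$ is true.

For the second statement, the falsity of $\s{bad}\,F$ shows that $X_F$ is a partial function, and that $F$ is false of every proper subset of $\{3n+2\mid n\in\N\}$. Let $X\in2^\N$ extend $X_F$, and let $Z$ be the set of sequences $s$ such that every $f$ extending $s$ satisfies $\exists m\,R(X|m,f|m)$. Consider the inclusions
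\[
I(\s{pre})\,F\subseteq\{X|m\mid m\in\N\},\quad I(\s{bar})\,F\subseteq Z,\quad I(\s{sons})\,F\,s\subseteq\{3n+2\mid s{\cdot}n\in Z\}\ \text{ for all } s .
\]
They are preserved by joins and by $T_{\s P}$. This is immediate except for the second clause for $\s{bar}$. There, if $F$ is true of $I(\s{sons})\,F\,s$, this set contains every $3n+2$. So every $s{\cdot}n$ is in $Z$, and hence $s\in Z$. The inclusions thus hold for $M_{\s P}$. As $\s{bar}\,F\,\varepsilon$ is true, we get $\varepsilon\in Z$, which means $X\in\mathcal S$.
\end{proof}

A test that uses higher-order built-ins might separate two predicates without applying them to any definable argument. The following lemma extracts information from such a test all the same.

\begin{lemma}\label{lm:extract}
Let $q\sqsubseteq p$ be $\K$-definable elements of $\mo{\rho\to o}$ that $\K$ separates. Let $g\in\mo{\rho\to\pi}$ be $\K$-definable, and suppose that $g\,x=c$ for all $x$ with $p\,x\neq q\,x$. Then $c$ is $\K$-definable.
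\end{lemma}
\begin{proof}
A separating test $k$ is monotonic, so $k\,p$ is true and $k\,q$ is false. The predicate $\lambda x.\,q\,x\vee(p\,x\wedge g\,x\,\vec y)$ equals $p$ if $c\,\vec y$ is true, and equals $q$ otherwise. Hence
\[
c=\lambda\vec y.\,k\,\bigl(\lambda x.\,q\,x\vee(p\,x\wedge g\,x\,\vec y)\bigr).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:least}
For a set $\K$ of built-ins of arbitrary types, the following are equivalent:
\begin{enumerate}
\item $\K$ separates every two distinct purely definable elements of $\mo{\tau_3}$;
\item every member of $\K_0$ is $\K$-definable;
\item $\K$ separates every two distinct $\K_0$-definable elements of the same predicate type.
\end{enumerate}
Thus, up to definability, $\K_0$ is the least fully abstract set of built-ins.
\end{theorem}
\begin{proof}
Theorem~\ref{th:agree} shows that 2 implies 3, and clearly 3 implies 1. Assume 1. The predicates
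\[
q=\lambda F.\,\exists n\,F\,(U\setminus\{n\}),\qquad p=\lambda F.\,q\,F\vee F\,U
\]
are purely definable and differ exactly at $F=\s{all}$. Lemma~\ref{lm:extract}, with $g$ the identity, shows that $\s{all}$ is $\K$-definable.

Let $Y\subseteq\N$ be $\Delta^1_2$. By (F2), $\{Y\}$ is the projection of a $\Pi^1_1$ subset of $2^\N\times2^\N$. Interleaving the two coordinates gives a nonempty $\Pi^1_1$ set $\mathcal S$ such that, for all $X\in\mathcal S$ and all $n$, we have $X(2n)=1$ iff $n\in Y$. The predicates $\s{win}$ and $\s{bad}$ of Lemma~\ref{lm:code} are distinct, so $\K$ separates them. Suppose that they differ at $F$. All total extensions of $X_F$ lie in $\mathcal S$ and therefore agree at $2n$. So $X_F(2n)$ is defined, and it is $1$ iff $n\in Y$. Hence $g=\lambda F\,n.\,F\,\{6n+1\}$ satisfies $g\,F=Y$. By Lemma~\ref{lm:extract}, $Y$ is $\K$-definable. Relations of other arities reduce to sets by recursive coding.

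Finally, $\K_0$ is fully abstract by Theorem~\ref{th:agree}, and every fully abstract set satisfies 1.
\end{proof}

The set $\K_0$ is infinite, and one could hope to replace it by a few stronger built-ins of high type. To exclude this we prove an enumeration lemma, in the spirit of Kleene's recursion in higher types~\cite{Kl59}. Its proof passes between terms and values as in normalization by evaluation~\cite{BS91}.

\begin{lemma}\label{lm:enum}
If $\K$ is finite, there is a $\K$-definable binary relation $u$ such that every $\K$-definable subset of $U$ equals $u\,e$ for some $e\in U$.
\end{lemma}
\begin{proof}
We write one interpreter for all $\K$-programs. Let $\mathcal T$ be the least set that contains the types of the built-ins and, with each type, all its arguments other than $\iota$. This set is finite, and the interpreter will hold values only of these types.

An \emph{environment} $\eta$ consists of a number $n$ and a table $h_\sigma\in\mo{\iota\to\sigma}$ for each $\sigma\in\mathcal T$. It gives the value $h_\sigma\,i$ to the parameter $\s c^\sigma_i$ for every $i<n$. Write $\eta'\ge\eta$ if the number of $\eta'$ is at least $n$ and $\eta'$ gives the same values to these parameters. We rename the built-ins as distinct parameters and fix a $\K$-definable environment $\eta_0$ that gives them their meanings.

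Let $\sigma=\sigma_1\to\cdots\to\sigma_m\to o$ be in $\mathcal T$, and let $y_j\in\mo{\sigma_j}$. The environment $\eta*\vec y$ has the number $n+m$, and for each $\sigma_j\neq\iota$ its table of type $\sigma_j$ is changed at $n+j-1$ to $y_j$. The new tables are purely definable from $\eta$ and $\vec y$, by cases on the index. Let $\langle\vec y\rangle$ be the tuple of terms whose $j$th entry is $y_j$ if $\sigma_j=\iota$, and $\s c^{\sigma_j}_{n+j-1}$ otherwise.

The interpreter has predicates $\s{ev}$ and $\s{val}_\sigma$ for $\sigma\in\mathcal T$. Their arguments include the code of a program $\s P$, which we suppress, the code of an expression, and the components of an environment. We declare $\s{ev}$ true of the empty conjunction and of the equations $t\approx t$, and add:
\[
\begin{array}{llcl}
\text{(I1)}&\s{ev}\,(\s A\wedge\s B)\,\eta&\leftarrow&\s{ev}\,\s A\,\eta,\ \s{ev}\,\s B\,\eta\\
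\text{(I2)}&\s{ev}\,(\s p\,\vD)\,\eta&\leftarrow&\s{ev}\,\s B\,\eta\qquad\text{if $\s p\,\vD\leftarrow\s B$ is a ground instance of a clause of $\s P$}\\
\text{(I3)}&\s{ev}\,(\s c^\sigma_i\,\vD)\,\eta&\leftarrow&h_\sigma\,i\,(\s{val}_{\sigma_1}\s D_1\,\eta)\cdots(\s{val}_{\sigma_m}\s D_m\,\eta)\\
\text{(I4)}&\s{val}_\sigma\,\s D\,\eta\,\vec y&\leftarrow&\s{ev}\,(\s D\,\langle\vec y\rangle)\,(\eta*\vec y).
\end{array}
\]
Here $\s{val}_\iota\,\s D\,\eta$ stands for the individual $\s D$. The operations on codes are recursive, so these rules amount to finitely many clauses. We treat the predicates that handle codes and update tables as built-ins.

Fix a $\K$-program $\s P$. From now on we consider only environments $\eta\ge\eta_0$, and only ground expressions over $\s P$ and the parameters to which $\eta$ gives values. Let $\mo{\s E}_\eta$ be the value of such an expression under $M_{\s P}$ and $\eta$. The inequalities $\s{ev}\,\s A\,\eta\le\mo{\s A}_\eta$ and $\s{val}_\sigma\,\s D\,\eta\sqsubseteq\mo{\s D}_\eta$ hold by induction along the fixed-point iteration of the interpreter. Indeed, (I1) clearly preserves them, (I2) does because $M_{\s P}$ is a model, (I3) because $h_\sigma\,i$ is monotonic, and (I4) because $\mo{\s D\,\langle\vec y\rangle}_{\eta*\vec y}=\mo{\s D}_\eta\,\vec y$.

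For the converse we define $d\lhd_\eta\s E$ at all types. At $\iota$ it is equality. At a predicate type it means that $d\,\vec e\le\s{ev}\,(\s E\,\vD)\,\eta'$ whenever $\eta'\ge\eta$ and $\vec e\lhd_{\eta'}\vD$. The relation is preserved by enlarging $\eta$, by application and, at predicate types, by joins on the left. By simultaneous induction on $\sigma\in\mathcal T$ we have:
\begin{itemize}
\item[(a)] $h_\sigma\,i\lhd_\eta\s c^\sigma_i$ for all $i<n$;
\item[(b)] if $d\lhd_\eta\s D$ at type $\sigma$, then $d\sqsubseteq\s{val}_\sigma\,\s D\,\eta$.
\end{itemize}
For (a), let $\vec e\lhd_{\eta'}\vD$. By (b) at the smaller types, $e_j\sqsubseteq\s{val}_{\sigma_j}\s D_j\,\eta'$, and we apply monotonicity and (I3). For (b), statement (a) at the smaller types gives $\vec y\lhd_{\eta*\vec y}\langle\vec y\rangle$ for every $\vec y$. Hence $d\,\vec y\le\s{ev}\,(\s D\,\langle\vec y\rangle)\,(\eta*\vec y)$, and we apply (I4).

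Suppose that $I(\s p)\lhd_{\eta_0}\s p$ for all defined $\s p$, and that $\vec e\lhd_\eta\vD$. By (a), the built-ins are related to their names. So if a clause body is true under $I$ at $\vec e$, then $\s{ev}$ holds at $\eta$ of every atom in a corresponding instance at $\vD$. By (I1) and (I2), $T_{\s P}(I)(\s p)\lhd_{\eta_0}\s p$. Transfinite induction gives $M_{\s P}(\s p)\lhd_{\eta_0}\s p$. We conclude that $\s{ev}\,\s A\,\eta_0=\mo{\s A}$ for every ground atom $\s A$ of $\s P$.

Finally, let $u\,e\,x$ hold iff $e$ codes a $\K$-program together with a ground term $\s E:\tau_1$, and $\s{ev}\,(\s E\,x)\,\eta_0$ holds for that program.
\end{proof}

\begin{theorem}\label{th:finite}
No finite set of built-ins, of whatever types, is fully abstract.
\end{theorem}
\begin{proof}
Let $\K$ be fully abstract, and let $Y\subseteq U$ be $\K$-definable. By Theorem~\ref{th:least}, $\s{all}$ is $\K$-definable, and hence so are
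\[
q=\lambda Z.\,\exists n\,(Y\,n\wedge Z\,n),\qquad p=\lambda Z.\,q\,Z\vee\forall n\,(Y\,n\vee Z\,n).
\]
These differ exactly at $Z=U\setminus Y$. By Lemma~\ref{lm:extract}, with $g$ the identity, $U\setminus Y$ is $\K$-definable. If $\K$ were finite, we could take $Y=\{x\mid u\,x\,x\}$ with $u$ from Lemma~\ref{lm:enum}. Then $U\setminus Y=u\,e$ for some $e$, and $u\,e\,e$ would be true iff it were false.
\end{proof}

\section{Programs without Built-in Predicates}\label{sec:pure}
We return to the language of~\cite{CRS15} and classify its types.

\begin{definition}
A type is \emph{small} if it is $\iota$ or does not contain $\iota$. A predicate type is \emph{tame} if each of its arguments is either $\iota$ or has only small arguments. Otherwise it is \emph{wild}.
\end{definition}

All types of order at most two are tame, and $\tau_3$ is the simplest wild type. Write $\pi\trianglelefteq\pi'$ if there are purely definable $i\in\mo{\pi\to\pi'}$ and $r\in\mo{\pi'\to\pi}$ such that $r\circ i$ is the identity. This relation is transitive.

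\begin{lemma}\label{lm:retract}
If $\pi$ is wild, then $\tau_3\trianglelefteq\pi$.
\end{lemma}
\begin{proof}
We make three observations. First, if $\rho$ is an argument of $\sigma$, then $(\rho\to o)\trianglelefteq\sigma$: the map $i$ adds dummy arguments, and $r$ fills them with $0$ or with empty predicates. Second, $\sigma\trianglelefteq\sigma'$ implies $(\sigma\to o)\trianglelefteq(\sigma'\to o)$, by composition with $r$ and with $i$. Third, $\tau_1\trianglelefteq\tau_2$, by $i\,Y=\lambda Z.\,\exists n\,(Y\,n\wedge Z\,n)$ and $r\,F=\lambda n.\,F\,\{n\}$.

It follows by induction that $\tau_1\trianglelefteq\sigma$ for every predicate type $\sigma$ that contains $\iota$. Indeed, either $\iota$ is an argument of $\sigma$, or some argument $\sigma'$ is a predicate type containing $\iota$, and then $\tau_1\trianglelefteq\tau_2\trianglelefteq(\sigma'\to o)\trianglelefteq\sigma$. A wild type $\pi$ has an argument $\rho$ that has such a $\sigma$ as an argument. Hence $\tau_2\trianglelefteq(\sigma\to o)\trianglelefteq\rho$ and $\tau_3\trianglelefteq(\rho\to o)\trianglelefteq\pi$.
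\end{proof}

\begin{theorem}\label{th:dich}
Fix a predicate type $\pi$, and consider pure programs with ground terms $\s E,\s E':\pi$.
\begin{enumerate}
\item If $\pi$ is tame, then $\mo{\s E}\sqsubseteq\mo{\s E'}$ iff $\s E\lesssim_\emptyset\s E'$, and this condition is $\Pi^0_2$.
\item If $\pi$ is wild, the problems $\mo{\s E}\sqsubseteq\mo{\s E'}$ and $\mo{\s E}=\mo{\s E'}$ are $\Pi^1_2$-complete. Some program has terms with $\s E\lesssim_\emptyset\s E'\lesssim_\emptyset\s E$ and $\mo{\s E}\neq\mo{\s E'}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For a pure program $\s Q$, an atom is true in $\Bz Q$ iff it has a finite derivation. So $\lesssim_\emptyset$ is $\Pi^0_2$ at every type.

For an element $b$ of a small type, both $b$ and the predicate ${\uparrow}b=\lambda y.\,(b\sqsubseteq y)$ are purely definable. This is clear at $\iota$. The other small types have finite domains, and the claim follows by induction from
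\[
b=\lambda\vec y.\bigvee_{\vec c\,:\,b\,\vec c=\true}\ \bigwedge_j({\uparrow}c_j)\,y_j,\qquad\quad{\uparrow}b=\lambda y.\bigwedge_{\vec c\,:\,b\,\vec c=\true}y\,\vec c .
\]
Let $\pi$ be tame, and suppose that $\mo{\s E}\,\vec d$ is true and $\mo{\s E'}\,\vec d$ is false. Each $d_i$ of predicate type has only small arguments, so the first formula also describes $d_i$, with a possibly infinite disjunction. Define a new constant $\s D_i$ by one clause per disjunct. Only finitely many auxiliary predicates are needed, since for an individual $c$ we can express ${\uparrow}c$ by an equation. If $d_i$ is an individual, put $\s D_i=d_i$. By Lemma~\ref{lm:adeq}, in this possibly infinite extension $\s E\,\vD$ has a derivation and $\s E'\,\vD$ has none. The same holds after we discard the clauses for the $\s D_i$ that this finite derivation does not use. Hence $\s E\not\lesssim_\emptyset\s E'$. The other implication holds at all types, so the first statement is proved.

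By Theorem~\ref{th:cert}, both problems in the second statement are $\Pi^1_2$. Let $\pi$ be wild, and take $i\in\mo{\tau_3\to\pi}$ from Lemma~\ref{lm:retract}. It has a monotonic left inverse, so it preserves and reflects the order. By Lemma~\ref{lm:code}, each of $i\,\s{win}\sqsubseteq i\,\s{bad}$ and $i\,\s{win}=i\,\s{bad}$ is equivalent to $\mathcal S=\emptyset$. Hardness follows from (F1). Finally, equality of meanings implies $\s E\lesssim_\emptyset\s E'\lesssim_\emptyset\s E$, and the converse must fail because a $\Pi^1_2$-complete problem is not $\Pi^0_2$.
\end{proof}

\section{Discussion}\label{sec:disc}
Wadge's semantics is always sound for replacing one predicate by another. For pure programs it is complete for this purpose exactly at the tame types. At a wild type it makes distinctions that no pure program can observe, and Theorem~\ref{th:least} states exactly what an observer needs in order to see them all. Everything that is needed at any order is already needed at $\tau_3$.

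Separating pure programs is a weaker demand than full abstraction, as the following example shows.

\begin{example}
The quantifier alone does not separate all pure predicates. By Lemma~\ref{lm:adeq}, the relations it defines are inductively defined by arithmetical rules and hence $\Pi^1_1$, so condition 2 of Theorem~\ref{th:least} fails. Now add one binary relation that has every $\Delta^1_2$ set among its sections. By the same theorem, these two built-ins separate all distinct pure predicates, at all types. By Theorem~\ref{th:finite}, however, they define new predicates that they cannot separate. \qed
\end{example}

Our proofs use function symbols for coding, and they use the monotonicity of all predicates in Lemmas~\ref{lm:interval} and~\ref{lm:extract}. We leave open whether a least fully abstract extension exists for function-free programs compared over all universes, or for higher-order programs with negation.

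\end{document}
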